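# ADMM under Orthogonality Constraints Freezes Its Initial Signs and Loses Half of the Sparsity Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

OADMM (Yuan, 2024) is an ADMM for difference-of-convex problems under orthogonality constraints that reaches an $\epsilon$-critical point in $\mathcal O(\epsilon^{-3})$ iterations. We show that "critical" cannot be improved to "stationary" in the sense of the limiting subdifferential. The failure is typical on the method's own test problem, sparse PCA with the $\ell_1$-minus-largest-$k$ penalty.

Consider one component, a feasible start with zero multiplier, a penalty weight at least three times the gradient bound, and parameters in an explicit range. For the projection variant, this range contains the published experimental values when $k\le10^4$. From almost every start, the positions and signs of the $k$ largest entries never change. For almost every data matrix with more than $k$ samples and a uniformly random start, the iterates converge, and the limit is stationary with probability at most $k2^{1-k}$. With high probability the limit has only $k/2+\mathcal O(\sqrt{k\log k})$ nonzero entries.

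We prove analogous results for any fixed number of components in dimension $n$, for the unaccelerated projection variant with a large penalty weight, when $k\to\infty$ and $k\log n=o(\sqrt n)$.

**Keywords:** Orthogonality Constraints; ADMM; DC Programming; Sparse PCA; Lower Bounds

## 1 Introduction

We study the problem
$$
\min_{X\in\mathcal M}\ F(X)\triangleq f(X)+\rho\big(\|X\|_1-\|X\|_{[k]}\big),\qquad \mathcal M\triangleq\{X\in\mathbb R^{n\times r}:X^{\mathsf T}X=I_r\}. \tag{1}
$$
Here $f$ is $L_f$-smooth, $\rho>0$, and $\|X\|_{[k]}$ is the sum of the $k$ largest magnitudes among the entries of $X$. The penalty vanishes exactly when $X$ has at most $k$ nonzero entries, so $k$ is a sparsity budget. We call (1) *sparse PCA* when
$$
f(X)=\text{const}-\tfrac12\operatorname{tr}(X^{\mathsf T}CX)\ \text{ on }\mathcal M,\qquad C=\tfrac1mDD^{\mathsf T},\quad D\in\mathbb R^{n\times m}. \tag{2}
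$$

OADMM replaces $h=\rho\|\cdot\|_1$ by a Moreau envelope and linearizes $g=\rho\|\cdot\|_{[k]}$. On the $k$ largest entries, $h$ and $g$ cancel. Once only $h$ is smoothed, they no longer cancel near zero, and the remainder repels these entries from zero. An entry that ought to change sign therefore tends to zero while keeping its place among the $k$ largest. We show that this happens to about half of them.

### 1.1 Related Work

▶ **Smoothing and Splitting Methods.** Variable smoothing has complexity $\mathcal O(\epsilon^{-3})$ (Böhm & Wright, 2021; Beck & Rosset, 2023). Yuan (2024) obtains this bound for OADMM with a nonsmooth concave term. Later work treats difference-of-convex (DC) composite models (Yazawa et al., 2026) and whole-sequence convergence (Tao, 2026; Xu et al., 2026). We ask which critical point is reached.

▶ **Criticality and Stationarity.** The penalty in (1) is studied by Gotoh et al. (2018) and Amir et al. (2021). DC critical points need not be stationary, and modified DC algorithms obtain stronger guarantees (Pang et al., 2017; Feng & Yuan, 2026). Closest to our setting, Nakayama & Gotoh (2021) compare proximal gradient and proximal DC methods for sparse regression from this viewpoint. For weakly convex problems, random initialization lets proximal methods avoid active strict saddles (Davis & Drusvyatskiy, 2022). We know of no earlier result in which a method for (1) fails to reach stationarity for almost all data and nearly all starts.

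▶ **Sign Symmetry.** Our counting argument combines two known ideas: averaging over sign flips (Wendel, 1962; Adler et al., 1987), and enumerating cone-constrained eigenvectors through principal submatrices (Seeger, 1999). Montanari & Richard (2016) analyze PCA with imposed sign constraints and random data. Here the data are fixed, and the algorithm creates the sign constraints.

**Contributions.** ***(i)*** We prove that OADMM keeps its initial signed support forever, under the conditions summarized in Table 1. ***(ii)*** For generic sparse PCA data, we deduce a binomial bound on the sparsity of the limit and an exponentially small probability of stationarity. ***(iii)*** We give a one-component instance in which every local minimizer is global, yet OADMM explains at most about half of the optimal variance.

*Table 1: Results on OADMM for Problem (1). Our rows assume sparse PCA with generic data, a uniformly random start, and the full hypotheses of Section 3.*

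| Reference | Setting | Conclusion |
|---|---|---|
| Yuan (2024) | any $r$ | $\epsilon$-critical point in $\mathcal O(\epsilon^{-3})$ steps |
| Theorems 3.1, 4.3 | $r=1$, $\rho\ge3C_f$ | about $k/2$ nonzeros; stationary with probability $\le k2^{1-k}$ |
| Theorems 3.3, 4.3 | fixed $r$, large $\rho$, $1\ll k\ll\sqrt n/\log n$ | about $k/2$ nonzeros; stationary with probability $o(1)$ |

## 2 Technical Preliminaries

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ for the Frobenius, spectral and maximum-entry norms, and $\|X\|_0$ for the number of nonzero entries. The map $\Pi_X$ projects onto the tangent space of $\mathcal M$ at $X$. Its kernel is $\{X\Lambda:\Lambda=\Lambda^{\mathsf T}\}$. The map $\operatorname{clip}$ truncates each entry to $[-\rho,\rho]$. We use lowercase letters for iterates when $r=1$.

### 2.1 Optimality Conditions

**Definition 2.1.** A point $X\in\mathcal M$ is *critical* if $0\in\Pi_X(\nabla f(X)+\partial h(X)-\partial g(X))$. It is *stationary* if $0\in\partial(F+\iota_{\mathcal M})(X)$, where $\partial$ is the limiting subdifferential and $\iota_{\mathcal M}$ is the indicator function of $\mathcal M$.

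Criticality is the exact form of Definition 2.7 of Yuan (2024). Every local minimizer is stationary.

**Definition 2.2.** A matrix $X$ is *regular* if its $k$-th largest magnitude exceeds the next one, taken to be $0$ if $k=nr$. Its *signed support* $S(X)\in\{0,\pm1\}^{n\times r}$ holds the signs of its $k$ largest entries and is zero elsewhere.

At a regular point, $g$ is differentiable with gradient $\rho S(X)$.

### 2.2 The OADMM Algorithm

The parameters satisfy $p,\xi\in(0,1)$, $\theta>1$, $\sigma\in[1,2)$, $\tau\ge4/(2-\sigma)$, $\beta_0>0$, and $0\le\alpha<\frac{\theta-1}{(\theta+1)(\xi+2)}$. Put $\beta_t=\beta_0(1+\xi t^p)$ and $\mu_t=\tau/\beta_t$. Let $h_\mu$ be the Moreau envelope of $h$. **Throughout, we initialize with $X^{-1}=Y^0=X^0\in\mathcal M$ and $Z^0=0$.** One iteration is
$$
\begin{aligned}
X_c^t&=X^t+\alpha(X^t-X^{t-1}),\\
G^t&=\nabla f(X_c^t)+Z^t+\beta_t(X_c^t-Y^t)-\rho S^t,\qquad \rho S^t\in\partial g(X^t),\\
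X^{t+1}&\in\operatorname{Proj}_{\mathcal M}(P^t),\\
Y^{t+1}&=\arg\min_Y\ h_{\mu_t}(Y)+\tfrac{\beta_t}2\|Y-X^{t+1}-Z^t/\beta_t\|^2,\\
Z^{t+1}&=Z^t+\sigma\beta_t(X^{t+1}-Y^{t+1}).
\end{aligned}
$$
The two variants differ in $P^t$.

- **OADMM-EP** takes $P^t=X_c^t-\eta_tG^t$ with $\eta_t=1/(\theta(\beta_t+L_f))$.
- **OADMM-RR**, for $r=1$ with the polar or QR retraction, takes $\alpha=0$ and $P^t=X^t-\eta_t\Pi_{X^t}G^t$. The step $\eta_t$ comes from the Armijo search of Yuan (2024), started at $b_t/\beta_t$. We assume $0<\inf_t b_t\le\sup_t b_t\le1$.

In both cases $\eta_t\beta_t\le1$. Let $C_f$ bound $\|\nabla f\|$ on $\{X+\alpha(X-X'):X,X'\in\mathcal M\}$.

**Lemma 2.3.** (Proof in Appendix A) Define
$$
q=\tfrac1{1+\tau},\quad \kappa_t=\sigma-1+\tfrac{\beta_t}{\beta_{t-1}},\quad W^t=\operatorname{clip}\big(q(\beta_{t-1}X^t+Z^{t-1})\big),\quad H^t=Z^t+\beta_t(X^t-Y^t).
$$
Then $H^0=0$, and for $t\ge1$:

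**(a)** $W^t=\nabla h_{\mu_{t-1}}(Y^t)$ and $\beta_{t-1}(X^t-Y^t)=W^t-Z^{t-1}$.

**(b)** $Z^t=(1-\sigma)Z^{t-1}+\sigma W^t$ and $H^t=(1+\kappa_t)W^t-\kappa_tZ^{t-1}$.

**(c)** $q\le\frac15$, $(1+\sigma)q\le\frac25$, $1\le\kappa_t\le\sigma+1$, and $\kappa_t\beta_{t-1}\le\sigma\beta_t$.

We use one consequence of the original analysis, obtained by summing its descent inequalities.

**Lemma 2.4.** (Yuan, 2024, Lemmas 4.4, 4.7(a) and 4.12(a)) Both variants satisfy $\sum_t\beta_t\|X^{t+1}-Y^{t+1}\|^2<\infty$. Moreover, $\sum_t\beta_t\|X^{t+1}-X^t\|^2<\infty$ for OADMM-EP, and $\sum_t\|\Pi_{X^t}G^t\|^2/\beta_t<\infty$ for OADMM-RR.

## 3 Freezing of the Signed Support

The results of this section hold for a general smooth $f$.

### 3.1 Analysis for One Component

**Theorem 3.1.** (Proof in Appendix B.1) Let $r=1$, $1\le k\le n$, $\sigma\in[1,1.1]$ and $\rho\ge3C_f$. Put $R=2(1+\rho\sqrt k/\beta_0)$. Assume $\alpha\le1/(20R)$ for OADMM-EP, and $\beta_0\ge6\rho\sqrt k$ for OADMM-RR. If $x^0$ is regular, then every $x^t$ is regular and $S(x^t)=S(x^0)$.

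**Remark 3.2.** ***(i)*** Since $g$ is differentiable at every iterate, no rule for selecting subgradients changes the outcome.

***(ii)*** For OADMM-EP with $\sigma=1$ and $\alpha=0$, the proof needs only $\rho>\sqrt2C_f$, and this constant is sharp. Take $k=1$, $f(x)=C_f(x_1-x_2)/\sqrt2$, and a start whose two largest entries satisfy $x_1>x_2>0$ with $x_1-x_2$ small. If $\rho<\sqrt2C_f$, the first step reverses their order.

### 3.2 Analysis for Several Components

For $r>1$ the projection mixes the columns, so a different argument is needed.

**Theorem 3.3.** (Proof in Appendix B.2) Consider OADMM-EP with $\sigma=1$ and $\alpha=0$. There are $\varepsilon_0,K>0$, depending only on $(\theta,\tau,\xi,p,\beta_0/\rho)$, with the following property. Suppose $C_f\le\varepsilon_0\rho$, $L_f\le\beta_0$ and $k\ge Kr^2$. Suppose also that

- $X^0$ is regular and $\|X^0\|_{\max}\le\varepsilon_0$;
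- each row of $S(X^0)$ has at most one nonzero entry;
- each column of $S(X^0)$ has between $k/(2r)$ and $2k/r$ nonzero entries.

Then every $X^t$ is regular, $S(X^t)=S(X^0)$, and the entries of $X^t$ outside this support tend to zero.

**Lemma 3.4.** (Proof in Appendix B.3) Fix $r$ and $\varepsilon_0$, and let $k\to\infty$ with $k\log n=o(\sqrt n)$. A uniformly distributed $X^0\in\mathcal M$ satisfies the three listed conditions with probability tending to one.

## 4 Limit Points

We first identify the possible cluster points and then count them.

**Lemma 4.1.** (Proof in Appendix C.1) Assume the hypotheses of Theorem 3.1 or 3.3, and let $S=S(X^0)$. Then $\|X^{t+1}-X^t\|\to0$. Every cluster point $\bar X$ vanishes outside the support of $S$, has $S_{ai}\bar X_{ai}\ge0$ for all $(a,i)$, and satisfies
$$
\nabla f(\bar X)+W-\rho S=\bar X\Lambda\quad\text{for some }W\in\partial h(\bar X),\ \Lambda=\Lambda^{\mathsf T}. \tag{3}
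$$

Call a unit vector $v$ a *face eigenvector* if its support $T$ has at most $k$ elements and $v_T$ is an eigenvector of the principal submatrix $C_{TT}$.

**Definition 4.2.** The matrix $C$ is *generic* if:

**(a)** its principal submatrices of order at most $k$ have simple eigenvalues;

**(b)** $(Cv)_a\ne0$ whenever $v$ is a face eigenvector and $v_a=0$;

**(c)** for face eigenvectors $v,v'$ with disjoint supports $T,T'$ and $|T|+|T'|\le k$, the ratios $(Cv)_a/v'_a$, $a\in T'$, are distinct.

If $m>k$, then $C$ is generic for Lebesgue-almost every $D$ (Appendix C.2).

**Theorem 4.3.** (Proof in Appendix C.3) Consider sparse PCA with a fixed generic $C$, under the hypotheses of Theorem 3.1 or 3.3 on the problem and the parameters. Let the law of $X^0$ be invariant under sign changes of rows. Let $\mathcal E$ be the event that $X^0$ meets the conditions of that theorem. On $\mathcal E$, the iterates converge to a critical point $\bar X$, and:

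**(a)** For $r\le j\le k$,
$$
\mathbb P\big(\mathcal E,\ \|\bar X\|_0=j\big)\le\Big(\frac kr\Big)^r\binom{k-r}{j-r}2^{-(k-r)}.
$$

**(b)** For $u>0$, $\ \mathbb P\big(\mathcal E,\ \big|\|\bar X\|_0-\frac{k+r}2\big|\ge u\big)\le2(k/r)^re^{-2u^2/k}$.

**(c)** $\mathbb P(\mathcal E,\ \bar X\text{ is stationary})\le k^{r^2}2^{1-k}$.

**Remark 4.4.** ***(i)*** For a uniform start, $\mathbb P(\mathcal E)=1$ in the setting of Theorem 3.1, and $\mathbb P(\mathcal E)\to1$ in the setting of Lemma 3.4. In both cases $\|\bar X\|_0/k\to1/2$ in probability as $k\to\infty$, uniformly over the admissible data.

***(ii)*** The graph of $\partial(F+\iota_{\mathcal M})$ is closed. So if $\bar X$ is not stationary, $\operatorname{dist}(0,\partial(F+\iota_{\mathcal M})(X))$ is bounded away from zero on a neighborhood of $\bar X$, which contains all late iterates. Theorems 4.8 and 4.13 of Yuan (2024) therefore have no counterpart for stationarity, at any rate.

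***(iii)*** For $r=1$ and $k=n$, the penalty is identically zero and (1) is ordinary PCA. Under the hypotheses above, OADMM then converges to an eigenvector of $C$ with probability at most $n2^{1-n}$.

## 5 Applications to Sparse PCA

▶ **The Published Parameters.** The experiments of Yuan (2024) use $\sigma=1.1$, $\theta=1.01$, $\xi=0.5$, $\alpha<0.002$, $\beta_0=10\rho$ and $\rho\ge10$. The columns of the data matrix are normalized, which gives $\|C\|_2\le1$.

For $r=1$, the loss used there is $\frac1{2m}\|xx^{\mathsf T}D-D\|^2$, with gradient $-(2-\|x\|^2)Cx+(x^{\mathsf T}Cx)x$. This has norm at most $2.1$ when $\|x\|\le1.05$, and the loss can be made globally smooth without changing it on that ball. Theorem 3.1 thus covers OADMM-EP with all these settings for $r=1$ and $k\le10^4$. That paper does not report $r$, $k$, $Y^0$ or $Z^0$, so we make no claim about its plotted runs.

▶ **Quality of the Output.** The next result needs no genericity. Part (b) shows that the loss occurs even when there are no bad local minimizers.

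**Proposition 5.1.** (Proof in Appendix D) Assume the hypotheses of Theorem 3.1, with $x^0$ uniform on the sphere.

**(a)** For every fixed unit vector $v$, such as a planted component, $\mathbb E\limsup_t\langle x^t,v\rangle^2\le k/n$.

**(b)** For sparse PCA with $C=\mathbf 1\mathbf 1^{\mathsf T}/n$, every local minimizer of (1) is global and has $x^{\mathsf T}Cx=k/n$. Nevertheless,
$$
\mathbb E\limsup_t\ (x^t)^{\mathsf T}Cx^t\le\Big(\frac12+\frac1{2\sqrt k}\Big)\frac kn .
$$

## 6 Conclusions

In the regimes studied here, the starting point alone fixes the signed support of OADMM. For generic sparse PCA data and a random start, about half of that support is spent on entries that tend to zero, and the limit is critical but not stationary. A stationarity guarantee for (1) therefore requires changing the algorithm or leaving these regimes. Our results do not cover small penalty weights, $\sigma>1.1$, or the accelerated and retraction variants with $r>1$.

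## References

- I. Adler, R. Karp, R. Shamir. A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps. *J. Complexity*, 1987.
- T. Amir, R. Basri, B. Nadler. The trimmed lasso: sparse recovery guarantees and practical optimization by the generalized soft-min penalty. *SIAM J. Math. Data Sci.*, 2021.
- A. Beck, I. Rosset. A dynamic smoothing technique for a class of nonsmooth optimization problems on manifolds. *SIAM J. Optim.*, 2023.
- A. Böhm, S. Wright. Variable smoothing for weakly convex composite functions. *J. Optim. Theory Appl.*, 2021.
- D. Davis, D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.*, 2022.
- Z. Feng, Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.
- J. Gotoh, A. Takeda, K. Tono. DC formulations and algorithms for sparse optimization problems. *Math. Program.*, 2018.
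- A. Montanari, E. Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Trans. Inf. Theory*, 2016.
- B. Mordukhovich. *Variational Analysis and Generalized Differentiation I*. Springer, 2006.
- S. Nakayama, J. Gotoh. On the superiority of PGMs to PDCAs in nonsmooth nonconvex sparse regression. *Optim. Lett.*, 2021.
- J.-S. Pang, M. Razaviyayn, A. Alvarado. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.*, 2017.
- A. Seeger. Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions. *Linear Algebra Appl.*, 1999.
- M. Tao. Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework. arXiv:2609.28306, 2026.
- J. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.
- J. Xu, G. Li, T. K. Pong. Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.
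- K. Yazawa, K. Kume, I. Yamada. A DC composite optimization via variable smoothing for robust phase retrieval with nonconvex loss functions. arXiv:2604.07686, 2026.
- G. Yuan. ADMM for nonsmooth composite optimization under orthogonality constraints. arXiv:2405.15129, 2024.

# Appendix

Appendices A, B, C and D contain the proofs for Sections 2, 3, 4 and 5, respectively.

## A Proof of Lemma 2.3

Let $W=\nabla h_{\mu_{t-1}}(Y^t)=\operatorname{clip}(\beta_{t-1}Y^t/\tau)$ and $B=\beta_{t-1}X^t+Z^{t-1}$. Optimality of $Y^t$ gives $\beta_{t-1}Y^t=B-W$. Hence $W=\operatorname{clip}((B-W)/\tau)$, whose unique solution is $\operatorname{clip}(qB)$. This proves (a), and (b) follows by substitution.

For (c), use $\beta_{t-1}\le\beta_t\le2\beta_{t-1}$ and $q\le\frac{2-\sigma}{6-\sigma}$. The inequality $(1+\sigma)\frac{2-\sigma}{6-\sigma}\le\frac25$ is equivalent to $(5\sigma-2)(\sigma-1)\ge0$. ∎

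## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

**Part (a): a common recursion.** Consider a functional $\Delta v=ev_a-e'v_b$ with $e,e'\in\{0,\pm1\}$. The function clip is odd, nondecreasing and 1-Lipschitz. So for $t\ge1$ there is $\chi\in[0,q]$ with $\Delta w^t=\chi(\beta_{t-1}\Delta x^t+\Delta z^{t-1})$. By Lemma 2.3(b),
$$
\Delta z^t=(1-\sigma+\sigma\chi)\,\Delta z^{t-1}+\sigma\chi\beta_{t-1}\,\Delta x^t, \tag{4}
$$
$$
\Delta H^t=(1+\kappa_t)\chi\beta_{t-1}\,\Delta x^t-\big(\kappa_t-(1+\kappa_t)\chi\big)\,\Delta z^{t-1}. \tag{5}
$$
By Lemma 2.3(c), the coefficients satisfy
$$
1-\sigma+\sigma\chi\in[-\tfrac1{10},\tfrac15],\quad \sigma\chi\le0.22,\quad (1+\kappa_t)\chi\beta_{t-1}\in[0,\tfrac25\beta_t],\quad \kappa_t-(1+\kappa_t)\chi\in[0,\kappa_t].
$$

Applying (4) to single coordinates gives $\|z^t\|\le\frac15\|z^{t-1}\|+0.22\beta_{t-1}$. By induction $\|z^t\|\le\beta_t/3$, so $\kappa_t\|z^{t-1}\|\le\frac{11}{30}\beta_t$. Applying (5) to single coordinates then gives
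$$
\|H^t\|\le\tfrac{23}{30}\beta_t,\qquad\langle x^t,H^t\rangle\ge-\tfrac{11}{30}\beta_t. \tag{6}
$$

Let $d^t=\nabla f(x_c^t)+H^t-\rho S^t$. Note that $\|\nabla f(x_c^t)-\rho S^t\|\le\frac43\rho\sqrt k$. The two variants read
$$
\text{EP: }P^t=x^t+\alpha(1-\eta_t\beta_t)(x^t-x^{t-1})-\eta_td^t,\qquad \text{RR: }P^t=(1+\eta_t\langle x^t,d^t\rangle)x^t-\eta_td^t.
$$
In both cases $\|P^t\|\le1+2\alpha+\eta_t\|d^t\|\le R$. For RR, (6) also gives
$$
\eta_t\langle x^t,d^t\rangle\ge-\tfrac{11}{30}-\tfrac29>-\tfrac35. \tag{7}
$$

**Part (b): comparison.** Let $s=S(x^0)$ have support $J$. Consider the functionals $\Delta v=s_av_a$ and $\Delta v=s_av_a\pm v_b$, for $a\in J$ and $b\notin J$. A vector $x$ is regular with $S(x)=s$ exactly when all of them are positive at $x$. We prove by induction that all of them satisfy
$$
\Delta x^t>0,\qquad-\tfrac29\rho\le\Delta z^t\le\tfrac{20}9\rho,\qquad\text{and, for EP, }\ \Delta x^{t-1}\le2R\,\Delta x^t. \tag{8}
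$$

This holds at $t=0$. Suppose it holds up to time $t$. Then $S^t=s$ and $\Delta s=1$. By (5) and $\kappa_t\le2.1$, or by $H^0=0$ when $t=0$,
$$
\Delta H^t\le\tfrac25\beta_t\Delta x^t+\tfrac7{15}\rho.
$$
Also $|\Delta\nabla f(x_c^t)|\le\sqrt2C_f\le\frac{\sqrt2}3\rho$. Since $1-\frac7{15}-\frac{\sqrt2}3>\frac1{20}$,
$$
\Delta(x^t-\eta_td^t)\ge\tfrac35\Delta x^t+\tfrac1{20}\eta_t\rho.
$$
For RR, (7) now gives $\Delta P^t>0$. For EP,
$$
\Delta P^t\ge\tfrac35\Delta x^t-\alpha\Delta x^{t-1}\ge(\tfrac35-2R\alpha)\Delta x^t\ge\tfrac12\Delta x^t.
$$
As $x^{t+1}=P^t/\|P^t\|$ and $\|P^t\|\le R$, both assertions about $x^{t+1}$ in (8) follow.

By (4), $\Delta z^{t+1}\ge\lambda\Delta z^t$ for some $\lambda\in[-\frac1{10},\frac15]$, and this is at least $-\frac29\rho$. Finally, $|\Delta w^{t+1}|\le2\rho$ and Lemma 2.3(b) give $\Delta z^{t+1}\le\frac1{10}\cdot\frac29\rho+2.2\rho=\frac{20}9\rho$. This closes the induction.

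For Remark 3.2(ii), take EP with $\sigma=1$ and $\alpha=0$. Then (4) preserves $\Delta z^t\ge0$, so $\Delta P^t\ge\frac35\Delta x^t+\eta_t(\rho-\sqrt2C_f)$. No bound on $\|P^t\|$ is needed. ∎

### B.2 Proof of Theorem 3.3

Write $\operatorname{Pol}(A)=A(A^{\mathsf T}A)^{-1/2}$ for the projection onto $\mathcal M$. If all singular values of $A$ and $B$ are at least $c>0$, then
$$
\|\operatorname{Pol}(A)-\operatorname{Pol}(B)\|\le\|A-B\|/c. \tag{9}
$$
Indeed, $\operatorname{Pol}(A)$ is the projection of $A/c$ onto the convex set $\{\|X\|_2\le1\}$, and that projection is nonexpansive.

Dividing $f,\rho,\beta_t,Z^t$ by $\rho$ leaves $X^t$ unchanged, so assume $\rho=1$. After changing the signs of rows, assume $S=S(X^0)$ has entries in $\{0,1\}$. Let column $i$ of $S$ have $k_i$ ones. Subscripts "on" and "off" denote the parts of a matrix on and off the support of $S$. Set
$$
\nu=\frac1{4\theta},\qquad\varepsilon=\frac{\nu q}{16},\qquad\delta=\min\Big\{\frac{\varepsilon}{14},\frac{\nu^2}{120}\Big\},\qquad\varepsilon_0=\min\Big\{4\varepsilon\delta,\frac1{10(2\theta\beta_0+1)}\Big\}.
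$$
Choose $t_0\ge1$ such that $\kappa_t\le1+\delta$ and $\beta_{t-1}\ge1$ for all $t\ge t_0$. The constant $K$ is chosen last and is large.

Put $U^t=\beta_{t-1}X^t$. Since $\sigma=1$, we have $Z^t=\operatorname{clip}(q(U^t+Z^{t-1}))$. We prove the following for all $t\ge1$.

- **(I1)** $X^t$ is regular, $S(X^t)=S$, and the entries of $Z^{t-1}_{\rm on}$ lie in $[0,1]$.
- **(I2)** $\|U^t_{\rm off}\|\le\delta$ and $\|Z^{t-1}_{\rm off}\|\le\frac54q\delta$.
- **(I3)** $2Z^t-Z^{t-1}-S\le\varepsilon U^t$ entrywise on the support of $S$.

The theorem follows from (I1) and (I2). Condition (I3) keeps the projection from amplifying the off-support part.

**Part (a): the first step.** Write $P^0=\eta_0S+B$ with $B=X^0-\eta_0\nabla f(X^0)$. We have $1/(2\theta\beta_0)\le\eta_0\le1/\beta_0$. Hence $\|B\|_{\max}\le\eta_0/10$, $\|B\|_2=\mathcal O(1)$ and $\|B\|=\mathcal O(\sqrt r)$. Implied constants depend only on the parameters listed in the theorem.

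Let $\bar k=k/r$. Then $\|(P^0)^{\mathsf T}P^0-\eta_0^2\operatorname{diag}(k_i)\|_2=\mathcal O(\bar k^{1/2})$, and both matrices have eigenvalues of order $\bar k$. For $A,A'\succeq\lambda I$ one has $\|A^{-1/2}-A'^{-1/2}\|_2\le\|A-A'\|_2/(2\lambda^{3/2})$. The rows of $P^0$ have bounded norm, so
$$
X^1_{ai}=\frac{P^0_{ai}}{\eta_0\sqrt{k_i}}+\mathcal O(1/\bar k).
$$
The main term lies in $[0.6,1.6]\,\bar k^{-1/2}$ on the support, and has magnitude at most $0.15\,\bar k^{-1/2}$ off it. For large $K$ this gives (I1). It also gives $U^1\le1$ entrywise, hence $Z^1\le q$ and (I3). By (9), $\|X^1_{\rm off}\|\le\|X^1-\operatorname{Pol}(\eta_0S)\|=\mathcal O(r/\sqrt k)$, which gives (I2).

Now assume (I1)–(I3) at time $t$. Write $\kappa=\kappa_t\in[1,2]$ and $\nu_t=\eta_t\beta_{t-1}$, so that $\nu\le\nu_t\le1/\kappa$. Set
$$
Q=\beta_{t-1}P^t=U^t-\nu_t\big(H^t-S+\nabla f(X^t)\big).
$$

**Part (b): entries off the support.** By (I2), no clipping occurs there. Thus $\|Z^t_{\rm off}\|\le q(1+\frac54q)\delta\le\frac54q\delta$, and
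$$
Q_{\rm off}=\big(1-\nu_t(1+\kappa)q\big)U^t_{\rm off}+\nu_t\big(\kappa-(1+\kappa)q\big)Z^{t-1}_{\rm off}-\nu_t\nabla f(X^t)_{\rm off}.
$$
The first two coefficients are nonnegative, so
$$
\|Q_{\rm off}\|\le\big(1-\nu_tq(1-\kappa/4)\big)\delta+\varepsilon_0\le(1-4\varepsilon)\delta. \tag{10}
$$

**Part (c): entries on the support.** Fix such a position $(a,i)$. Let $u,z,z^-$ be its entries in $U^t,Z^t,Z^{t-1}$, and put $\omega=2z-z^--1$. Then $u>0$, $z=\min\{q(u+z^-),1\}\in[0,1]$, and $\omega\le\varepsilon u$. Lemma 2.3 gives $-\kappa\le H^t_{ai}\le(1+\kappa)qu$. Hence
$$
\nu/2\le Q_{ai}\le u+3.
$$
The columns of $P^t_{\rm on}$ have disjoint supports, so their norms $N_i$ are its singular values. They satisfy
$$
\frac{\nu\sqrt{k_i}}{2\beta_{t-1}}\le N_i\le1+\frac{3\sqrt{k_i}}{\beta_{t-1}}. \tag{11}
$$
For $t<t_0$, the lower bound is as large as we wish once $K$ is large.

For $t\ge t_0$, let $d=(H^t-S+\nabla f(X^t))_{ai}$. Then $|d-\omega|\le2\delta$. If $d>0$, then $\frac35u\ge H^t_{ai}>1-\varepsilon_0$, so $u\ge1$. In every case, therefore, $d\le(\varepsilon+2\delta)u$ and $Q_{ai}\ge(1-\varepsilon-2\delta)u$. Each column of $X^t_{\rm on}$ has norm at least $1-\delta$, so
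$$
N_i\ge1-\varepsilon-3\delta\qquad(t\ge t_0). \tag{12}
$$
Thus $N_{\min}\ge\frac12$ for all $t$. Since $\max k_i\le4\min k_i$, (11) gives $N_{\max}\le14N_{\min}/\nu$.

**Part (d): the projection.** Let $E=U^{t+1}-\beta_t\operatorname{Pol}(P^t_{\rm on})$. By (9) and (10),
$$
\|E\|\le\frac{\kappa(1-4\varepsilon)\delta}{N_{\min}-\delta/\beta_{t-1}}\le\min\Big\{\delta,\frac{2\kappa\delta}{N_{\min}}\Big\}.
$$
For $t<t_0$, the last step holds because $N_{\min}$ is large. For $t\ge t_0$, it follows from (12) and $(1+\delta)(1-4\varepsilon)\le1-\varepsilon-4\delta$.

Off the support, $U^{t+1}=E$, which completes (I2). On the support,
$$
u^+\triangleq U^{t+1}_{ai}=\frac{\kappa Q_{ai}}{N_i}+E_{ai}\ge\frac{\kappa}{N_{\min}}\Big(\frac{\nu^2}{28}-2\delta\Big)>\frac{2\kappa\delta}{N_{\min}}. \tag{13}
$$
So every entry on the support is positive and exceeds every magnitude off it. This gives (I1).

**Part (e): condition (I3).** Let $z^+=Z^{t+1}_{ai}\le q(u^++z)$ and $\omega^+=2z^+-z-1$. We may assume $\omega^+>0$. Then $z<1$, so $z=q(u+z^-)$. Also $z^+>\frac12$, so $u^+>1$.

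For $t<t_0$ and large $K$ this cannot happen, because (13) gives $u^+\le2(\beta_{t_0}+3)/N_{\min}+\delta\le1$.

For $t\ge t_0$, (12) and (13) give
$$
(1-\varepsilon-4\delta)u^+-\delta\le Q_{ai}\le u-\nu_t\omega+2\delta.
$$
Moreover, $u-\omega\ge(1-\varepsilon)(u-\nu_t\omega)$. This is clear when $\omega\le0$, and it follows from $\omega\le\varepsilon u$ when $\omega>0$. Therefore $u-\omega\ge(1-2\varepsilon-4\delta)u^+-3\delta$. Using $z-z^-=\omega+1-z$, we obtain
$$
\begin{aligned}
\omega^+=2(z^+-z)-(1-z)&\le2q(u^+-u+\omega)-(1-2q)(1-z)\\
&\le\tfrac25\big((2\varepsilon+4\delta)u^++3\delta\big)\le\tfrac25(2\varepsilon+7\delta)u^+\le\varepsilon u^+.
\end{aligned}
$$
This closes the induction. ∎

### B.3 Proof of Lemma 3.4

Write $X^0=\operatorname{Pol}(\Gamma)$ with $\Gamma$ standard Gaussian. For fixed $r$, we have $\Gamma^{\mathsf T}\Gamma/n=I+\mathcal O_{\mathbb P}(n^{-1/2})$ and $\|\Gamma\|_{\max}=\mathcal O_{\mathbb P}(\sqrt{\log n})$. Hence
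$$
\|\sqrt nX^0-\Gamma\|_{\max}=\mathcal O_{\mathbb P}\big(\sqrt{(\log n)/n}\big).
$$
In particular, $\|X^0\|_{\max}\to0$ in probability.

Condition on the $(k+1)$-st largest magnitude $y$ in $\Gamma$. The $k$ larger magnitudes, in random order, are independent half-normal variables conditioned to exceed $y$. Their density is at most $y+1$. So the gap between the $k$-th and $(k+1)$-st magnitudes is below $\gamma$ with conditional probability at most $k\gamma(y+1)$.

Since $k\log n=o(\sqrt n)$, this gap divided by $\sqrt{(\log n)/n}$ tends to infinity in probability. Thus, with probability tending to one, $X^0$ is regular and $S(X^0)=S(\Gamma)$.

The support of $S(\Gamma)$ is a uniform $k$-subset of the $nr$ positions. It repeats a row with probability at most $k^2/n$. By Chebyshev's inequality, all column counts lie in $[k/(2r),2k/r]$ with probability tending to one. ∎

## C Proofs for Section 4

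### C.1 Proof of Lemma 4.1

**Part (a): step lengths.** By Lemma 2.3, the sequences $W^t$, $Z^t$ and $H^t$ are bounded. Since $X^{t+1}$ is a nearest point to $P^t$,
$$
\|X^{t+1}-X^t\|\le2\|P^t-X^t\|\le2\alpha\|X^t-X^{t-1}\|+\mathcal O(1/\beta_t).
$$
As $\beta_t\le2\beta_{t-1}$ and $4\alpha<1$, there is a constant $M$ with $\|X^{t+1}-X^t\|\le M/\beta_t$.

**Part (b): residuals.** Let $V^t=\nabla f(X^t)+W^t-\rho S$, which is bounded. Since $H^t-W^t=\kappa_t\beta_{t-1}(X^t-Y^t)$,
$$
\|G^t-V^t\|=\mathcal O\big(\alpha\beta_t\|X^t-X^{t-1}\|+\beta_t\|X^t-Y^t\|\big).
$$
For EP, $P^t-X^{t+1}$ is normal to $\mathcal M$ at $X^{t+1}$, so $\|\Pi_{X^{t+1}}G^t\|\le\|X^{t+1}-X_c^t\|/\eta_t$. The map $X\mapsto\Pi_X$ is Lipschitz on $\mathcal M$. For both variants, Lemma 2.4 therefore yields
$$
\sum_t\|\Pi_{X^t}V^t\|^2/\beta_t<\infty. \tag{14}
$$

**Part (c): equation (3).** We have $W^t\in\partial h(Y^t-\mu_{t-1}W^t)$, and this argument is within $\mathcal O(1/\beta_t)$ of $X^t$. Suppose a cluster point $\bar X$ violates (3). Because $\partial h$ has a closed graph, there are $c,\gamma>0$ such that $\|\Pi_{X^t}V^t\|\ge c$ for all large $t$ with $\|X^t-\bar X\|\le2\gamma$. By (14), the sum of $1/\beta_t$ over these times is finite.

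Since $\sum_t1/\beta_t=\infty$, the iterates leave this ball infinitely often. They also come within $\gamma$ of $\bar X$ infinitely often. By Part (a), each passage outward contributes at least $\gamma/M$ to the finite sum. This is a contradiction.

**Part (d): signs and support.** The sign condition follows from $S(X^t)=S$. In the setting of Theorem 3.3, the support claim is already proved.

For $r=1$, choose $a$ in the support of $S$ with $|\bar x_a|=\|\bar x\|_{\max}$. Equation (3) gives $\partial_af(\bar x)=\Lambda\bar x_a$. If $\bar x_b\ne0$ for some $b$ outside the support, then
$$
\rho=|\Lambda\bar x_b-\partial_bf(\bar x)|\le|\partial_af(\bar x)|+|\partial_bf(\bar x)|\le\sqrt2C_f<\rho,
$$
which is impossible. ∎

### C.2 Almost All Data Are Generic

Take $D$ standard Gaussian, a law equivalent to Lebesgue measure. Each condition in Definition 4.2 involves a principal submatrix of order at most $k+1\le m$, and such a submatrix has a density.

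Repeated eigenvalues occur only where a discriminant vanishes, which is a null set. Given diagonal blocks with simple spectra, there are finitely many choices of $v$ and $v'$. For each choice, a failure of (b) or (c) is a nontrivial linear equation in an off-diagonal block, again a null set. ∎

### C.3 Proof of Theorem 4.3

**Convergence.** Work on $\mathcal E$. Let $J_i$ be the support of column $i$ of $S=S(X^0)$, and let $k_i=|J_i|$. The sets $J_i$ are disjoint and nonempty. Let $\bar X$ be a cluster point, with columns $\bar x_i$ having supports $T_i\subseteq J_i$.

By (2), $\nabla f(\bar X)+C\bar X$ is normal to $\mathcal M$. So (3) becomes $-C\bar X+W-\rho S=\bar X\Lambda'$ for a symmetric $\Lambda'$. For $a\in J_i$ this reads
$$
-(C\bar x_i)_a+W_{ai}-\rho S_{ai}=\Lambda'_{ii}\bar X_{ai}.
$$
On $T_i$ we have $W_{ai}=\rho S_{ai}$, so $\bar x_i$ is a face eigenvector. On $J_i\setminus T_i$, the bound $|W_{ai}|\le\rho$ gives $S_{ai}(C\bar x_i)_a\le0$. With Definition 4.2(b), we conclude that
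$$
S_{ai}=\begin{cases}\operatorname{sign}\bar X_{ai},&a\in T_i,\\-\operatorname{sign}(C\bar x_i)_a,&a\in J_i\setminus T_i.\end{cases} \tag{15}
$$
By Definition 4.2(a), at most $2|T|$ face eigenvectors have a given support $T$. So there are finitely many cluster points. The step lengths tend to zero, so the sequence converges. Closedness of $\partial g$ gives $\rho S\in\partial g(\bar X)$, and the limit is critical by (3).

**Parts (a) and (b).** Sign changes of rows preserve $\mathcal E$ and the sets $J_i$. They act transitively on the $2^k$ sign patterns with these supports. Conditionally on $\mathcal E$ and $(J_i)$, the pattern $S$ is therefore uniform.

By (15), each possible limit is compatible with only one pattern. The number of possible limits with $j$ nonzero entries is at most
$$
\sum_{j_1+\dots+j_r=j}\ \prod_{i=1}^r2j_i\binom{k_i}{j_i}=2^r\Big(\prod_ik_i\Big)\binom{k-r}{j-r}.
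$$
Dividing by $2^k$ and using $\prod_ik_i\le(k/r)^r$ proves (a). Hoeffding's inequality then gives (b).

**Part (c).** We have
$$
F+\iota_{\mathcal M}=\min_{|I|=k}\big(f+\rho\|X_{I^c}\|_1+\iota_{\mathcal M}\big),
$$
where $I$ ranges over sets of positions. The limiting subdifferential of a finite minimum is contained in the union of those of the active functions (Mordukhovich, 2006). Together with the sum rule, this shows that a stationary $\bar X$ admits a set $I\supseteq\operatorname{supp}\bar X$ with $|I|=k$, and a symmetric $\Lambda$, such that $C\bar X-\bar X\Lambda$ vanishes on $I$.

Take $(a,i)\in I\setminus\operatorname{supp}\bar X$. By Definition 4.2(b), $(C\bar x_i)_a\ne0$, so row $a$ of $\bar X$ is nonzero. Thus $a\in T_l$ for some $l\ne i$, and $(C\bar x_i)_a/\bar X_{al}=\Lambda_{li}$. By Definition 4.2(c), each ordered pair $(i,l)$ admits at most one such $a$.

Stationarity therefore forces $k-\|\bar X\|_0\le r(r-1)$. By (a), its probability is at most
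$$
(k/r)^r\,2^{r-k}\sum_{l\le r(r-1)}\binom{k-r}l\le(2/r)^r\,k^{r^2}2^{-k}\le k^{r^2}2^{1-k}.\qquad∎
$$

## D Proof of Proposition 5.1

**Part (a).** By Lemma 4.1, all cluster points vanish outside the support $J$ of $S(x^0)$. Hence $\limsup_t\langle x^t,v\rangle^2\le\|v_J\|^2$. The set $J$ is a uniform $k$-subset, so $\mathbb E\|v_J\|^2=k/n$.

**Part (b).** Let $x$ be a local minimizer. Choose $s\in\{0,\pm1\}^n$ with $k$ nonzero entries and $\langle s,x\rangle=\|x\|_{[k]}$, and let $J$ be its support. The function $f+h-\rho\langle s,\cdot\rangle$ majorizes $F$ and equals it at $x$. So $x$ minimizes it locally on the sphere, and (3) holds with $S=s$. The argument of Appendix C.1, Part (d), shows that $x$ vanishes outside $J$.

The penalty is zero on the unit sphere of $\mathbb R^J$, so $x$ locally maximizes $(\mathbf 1^{\mathsf T}x)^2$ on that sphere. Hence $x=\pm\mathbf 1_J/\sqrt k$ and $x^{\mathsf T}Cx=k/n$. All local minimizers thus have the same value, so they are all global.

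Let $B$ be the number of positive entries of $S(x^0)$, which has the $\operatorname{Binomial}(k,\frac12)$ law. By Lemma 4.1 and the Cauchy–Schwarz inequality, every cluster point satisfies $-\sqrt{k-B}\le\mathbf 1^{\mathsf T}\bar x\le\sqrt B$. Therefore
$$
\limsup_t\,(x^t)^{\mathsf T}Cx^t\le\frac{k/2+|B-k/2|}n.
$$
Since $\mathbb E|B-k/2|\le\sqrt k/2$, the claim follows. ∎
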